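# Saturating Hebbian synapses with rare turnover learn Bayesian priors in the diffusion limit of a narrowly tuned attractor network

Claude

*Autonomous unpublished manuscript*

Simulations by Verstynen and Sabes suggested that Hebbian learning gives a line-attractor network an adaptive Bayesian prior. We prove a form of this claim for a spiking version of their network, which receives cues with Gaussian noise and learns only from its own activity. We first solve the learning dynamics for any input sequence, in a limit of many spikes, weak plastic connections, weak and broad inputs of calibrated strength, and long trials. In this limit we consider any bounded, nonconstant, nondecreasing Lipschitz synaptic response, including the Hebbian rule with forgetting and a hard ceiling. We show that the network samples from nearly the correct posterior on nearly all trials of a long block, for every target distribution on a fixed interval and at input gains not used in training. This result assumes a large response amplitude, narrow tuning, slow learning, and rare random resets of small patches of synapses. A suitably scaled logarithmic response needs no resets and obeys an explicit error bound. With the unbounded linear rule, no stable equilibrium of the averaged dynamics is close to Bayesian for two equally likely targets.

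Verstynen and Sabes (2011a) found that human reaching depends on recent targets as if through an adaptive prior, and they reproduced the effect in a simulated Hebbian network. Their companion note (2011b) approximated the effect of one noise-free training trial and matched it to a Bayesian estimator with two fitted parameters. It set aside two problems as intractable: expressing the output for a sequence of inputs, and showing that the network performs Bayesian inference. The difficulty is feedback. The network never sees the true target, and it learns from activity that its earlier learning has already biased.

We treat the two problems in turn, in the limit described above. The main result, Theorem 2, says that Bayesian behavior does not depend on the form of the synaptic saturation. The reason is a phase transition. Saturating synapses have a weak phase and a strong phase, and one invades the other unless the gradient of the likelihood is near a single coexistence value. Pinning the gradient at that value is, approximately, the condition for a maximum-likelihood prior.

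*Spiking dynamics and the line attractor.* Write $\varphi_a$ for the centered Gaussian density of variance $a$. In suitable units, the network is

$$\partial_tU(c)=-U(c)+\int W(c,c')X(c')\,dc'+I(c),\qquad X=\frac{U^2}{\int U^2}.\tag{1}$$

With $I=0$ and $W=W_0=\varphi_{w^2}(c-c')$, it has the steady states $U_z=\varphi_{2w^2}(\cdot-z)$, $X_z=\varphi_{w^2}(\cdot-z)$ (Wu and Amari, 2005).

We let spikes carry the recurrent term. They occur at the times of a Poisson process of rate $M$, at locations $c'$ drawn from $X$, and each adds $W(\cdot,c')/M$ to $U$. Equation 1 is then the mean drift. A cue $y$ with gain $A$ supplies the persistent input

$$I(c)=\kappa AR^2e^{-(c-y)^2/2R^2},\qquad \kappa=\frac{3\sqrt3}{64\sqrt\pi\,wM}.\tag{2}$$

The constant $\kappa$ calibrates the input against the spiking noise. A trial starts from $U_y$ and lasts for time $MT$. The network's report $\hat z$ is the median of the final $X$.

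*Hebbian learning with saturation.* Each synapse keeps a trace $H$, initially zero, which is updated with the final activity of each trial. Its weight depends on the trace through a response function $g$:

$$H\leftarrow(1-\eta)H+\eta X(c)X(c'),\qquad W=W_0+\kappa\,\Delta W,\qquad \Delta W=\sqrt{32\pi}\,w\,H_0\,g(H/H_0).\tag{3}$$

Here $0<\eta<1$, and $H_0=\varphi_{2w^2}(c-c')$ is a fixed scale. A linear $g$ gives the rule of Verstynen and Sabes (2011b, Equation 5) with forgetting. The choice $g(x)=b\min(x,1)$ gives the same rule with a ceiling.

We also allow synaptic turnover. A *reset* at $u_0$ sets $H$ to $0$, or to $FH_0$, at the synapses whose midpoint $(c+c')/2$ lies within $Kw$ of $u_0$. Here $F$ and $K$ are constants.

**Theorem 1.** *Let $g$ be Lipschitz on $[0,\infty)$, and put $G=\varphi_{w^2/2}$. Fix any finite sequence of cues $y_n$, gains $A_n>0$ and resets. As $M\to\infty$, then $R\to\infty$, then $T\to\infty$, the reports converge jointly in law to the following process. Start from $f_1=0$ and set*

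$$q_n=\exp\big(G*g(f_n)\big),\qquad \hat z_n\sim\frac{q_n(u)\,\varphi_{1/A_n}(y_n-u)\,du}{(q_n*\varphi_{1/A_n})(y_n)},\qquad f_{n+1}=(1-\eta)f_n+\eta G(\cdot-\hat z_n).\tag{4}$$

*A reset sets $f$ to $0$ or $F$ on its patch.*

*Proof.* The field $\mathcal F(U)=-U+W_0X$ is smooth on $L^2\setminus\{0\}$. Its derivative at $U_0$ is $-1+\mathcal K$, where

$$\mathcal Kk=2\big[W_0(U_0k)-U_0\langle U_0,k\rangle\big]/\|U_0\|_2^2 .$$

This compact operator acts triangularly on the functions $c^nU_0(c)$, with diagonal $0,1,\frac12,\frac14,\dots$ (compare Fung et al., 2010). Their span is dense, so they determine its Riesz projections at nonzero eigenvalues. Hence the linearization at $U_z$ has a simple eigenvalue $0$, with eigenvector $\partial_zU_z$ and adjoint eigenvector $\partial_zX_z$. The rest of its spectrum lies in $[-1,-\frac12]$.

Consider the equations $\dot k=\mathcal F(U_z+k)$ and $U_z+k(0)=U$. The unknowns are $z$ and a path $k$ with $e^{t/4}(\|k\|_2+\|\dot k\|_2)$ bounded. The spectral splitting makes their linearization invertible. By the implicit function theorem, every $U$ near the attractor flows exponentially to a point $U_{\Theta(U)}$, and $\Theta$ is smooth. It commutes with translations and reflections, so its first three derivatives are bounded in a tube around the attractor. Moreover,

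$$\Theta'(U)\mathcal F(U)=0,\qquad \Theta'(U_z)k=\langle\partial_zX_z,k\rangle/a,\qquad a=\langle\partial_zX_z,\partial_zU_z\rangle=\big(3\sqrt{6\pi}\,w^3\big)^{-1}.$$

Take one trial in which $\Delta W$ is symmetric and bounded, with columns bounded in $L^2$. Divide it into windows long enough for the flow to halve the distance to the attractor. On each window, the supremum of the martingale part of $U$ has fourth moment $O(M^{-2})$, so it exceeds $M^{-1/8}$ with probability $O(M^{-3/2})$. By Gronwall's inequality and a union bound over the $O(M)$ windows, $U$ stays within $O(M^{-1/8})$ of the attractor with probability tending to one.

Now speed up time by $M$, and expand $z=\Theta(U)$ to second order in the jumps. The term $M\Theta'\mathcal F$ is zero, and the mean of the $\Theta''$ term vanishes at $U_z$ by reflection symmetry. Up to uniform $o(1)$ errors, the variance rate of $z$ is $2D=a^{-2}\int X_z(\partial_zU_z)^2=27\sqrt2\,w^2/32$. Since $M\kappa=aD$, its drift is

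$$D\,\partial_z\big[\langle X_z,I\rangle/\kappa+\tfrac12\langle X_z,\Delta WX_z\rangle\big].\tag{5}$$

Processes with vanishing jumps, whose drift and variance rates converge uniformly to those of a diffusion with Lipschitz coefficients, converge in law to that diffusion (Ethier and Kurtz, 1986, Chapter 7, Theorem 4.1). This gives the limit of $z$. Also, $\hat z-z\to0$ and $\|X-X_{\hat z}\|_1\to0$ in probability.

We proceed by induction over trials. The final $U$ is bounded in $L^\infty$ with probability tending to one, because spikes contribute bounded, exponentially discounted kernels of weight $1/M$. So $X$ is bounded in $L^1\cap L^\infty$. The map $H\mapsto H_0g(H/H_0)$ is pointwise Lipschitz. Therefore the bounds on $\Delta W$ persist, and replacing each $X$ by $X_{\hat z}$ changes $\Delta W$ by $o(1)$ in $L^1(\mathbb R^2)$. After this replacement, the identity

$$X_z(c)X_z(c')=H_0\,G\big(\tfrac{c+c'}2-z\big)$$

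gives $H=H_0f_n(\frac{c+c'}2)$ and $\frac12\langle X_z,\Delta WX_z\rangle=\log q_n(z)$.

The limiting drift is continuous in the earlier reports. As $R\to\infty$, Equation 5 tends locally uniformly to $D[(\log q_n)'(z)-A_n(z-y_n)]$. Since $\log q_n$ is smooth and bounded, this diffusion converges in total variation, as $T\to\infty$, to the density in Equation 4. ∎

*The network after learning.* The remaining results concern the process of Equation 4, in which $q_n$ acts as an unnormalized prior. We ask whether it is the right one.

Targets lie in $[-1,1]$, which fixes the unit of length. Each training cue is its target plus independent $N(0,\sigma^2)$ noise, and has gain $1/\sigma^2$. In a *block with context $p$*, the targets are drawn independently from a probability measure $p$. The targets before the block are arbitrary.

Call the network *$\varepsilon$-Bayesian for $p$* if, for every probe with $|y|\le1/\varepsilon$ and $\varepsilon\le A\le1/\varepsilon$, the law of its report is within $\varepsilon$ of the true posterior in the Wasserstein distance $W_2$. The true posterior is proportional to $\varphi_{1/A}(y-u)\,p(du)$. This condition controls both bias and variability across gains, with no fitted parameters.

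**Theorem 2.** *Let $g_0$ be nondecreasing and Lipschitz, with $g_0(0)=0$ and $\sup g_0=1$. Fix $\sigma,\varepsilon>0$, and let $g=bg_0$ with $b$ sufficiently large. There are $F,K,L,\tau_0$ for which the following holds.*

*Fix $\tau\ge\tau_0$. After every $\lceil\tau/\eta\rceil$ trials, make an independent reset, with center uniform in $[-L,L]$ and with the values $0$ and $F$ equally likely. Let $w$, and then $\eta$, be sufficiently small. Then in any block of at least $\tau/(w\eta)$ trials, with any context $p$, the expected fraction of trials on which the network is not $\varepsilon$-Bayesian for $p$ is at most $\varepsilon$.*

No parameter depends on $p$ or on the earlier targets. One network therefore relearns its prior after every change of context. The next two results concern unbounded responses.

**Theorem 3.** *Let $g(x)=\log(\gamma+x)$ with $\gamma>0$, and make no resets. Put $\Gamma=1+1/(\sqrt\pi w\gamma)$ and $P=p*\varphi_{\sigma^2}$, and assume $\eta\Gamma\le\frac12$. In any block of $n$ trials with context $p$,*

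$$\frac1n\sum_k\mathbb E\int P\log\frac{P}{q_k*\varphi_{\sigma^2}}\le\frac12\Big(\frac w\sigma\Big)^{4/3}+3\eta\Gamma+\frac{\log\Gamma}{\eta n}.\tag{6}$$

*If $\gamma$ and the right side are small enough in terms of $\varepsilon$ and $\sigma$, the expected fraction of trials on which the network is not $\varepsilon$-Bayesian is at most $\varepsilon$.*

**Theorem 4.** *Let $g(x)=\beta x$, and let $p$ give equal mass to $-1$ and $1$. There is $\varepsilon_0(\sigma)>0$ such that, for all $\beta,w>0$, no linearly stable equilibrium of the averaged dynamics (Equation 8 below) is $\varepsilon_0$-Bayesian for $p$.*

*Analysis of the averaged dynamics.* Write $\varphi=\varphi_{\sigma^2}$ and $P=\varphi*p$. It suffices to check that the learned prior predicts the cues.

**Lemma 1.** *Given $\varepsilon$ and $\sigma$, there is $\alpha>0$ such that the network is $\varepsilon$-Bayesian for $p$ whenever some positive multiple $\tilde q$ of $q$ satisfies*

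$$\int(\tilde q-\alpha)_+\le1+\alpha,\qquad\int P\log\frac P{\varphi*\tilde q}\le\alpha.\tag{7}$$

*Proof.* Otherwise, take counterexamples with $\alpha_j\to0$. Along a subsequence, the offending probes converge, $p_j\to p$ weakly, and $(\tilde q_j-\alpha_j)_+$ converges vaguely to a measure $\nu$ of mass at most one. Integrals of $\tilde q_j$ against continuous functions with Gaussian decay then converge to those of $\nu$.

The functions $\varphi*\tilde q_j$ are uniformly bounded and the $P_j$ have uniform Gaussian tails. Fatou's lemma therefore gives $\int P\log(P/\varphi*\nu)\le0$. Hence $\varphi*\nu=P$, and so $\nu=p$. The report laws and the true posteriors now have the same weak limit and the same limiting second moment. Their $W_2$ distance tends to zero, a contradiction. ∎

Put $v=g(f)$, $q=e^{G*v}$, $Z=\varphi*q$ and $r=\varphi*(P/Z)$. The function $r$ is the gradient of the log-likelihood $\int P\log Z$ with respect to $q$. Averaged over cues, the report has density $qr$, so $\int qr=1$. In the time $t=\eta n$, the averaged form of Equation 4 is

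$$\partial_tf=-f+G*(qr).\tag{8}$$

For nondecreasing $g$ with $g(0)=0$, define the convex function

$$h(v)=\sup_{x\ge0}\Big(xv-\int_0^xg\Big),\qquad v\ge0.$$

For $x>0$, the unique maximizer of $xv-h(v)$ is $v=g(x)$. Also $h(g(x))=\int_0^xx'\,dg(x')\le xg(x)$. Along Equation 8, the penalized likelihood $\Phi=\int P\log Z-\int h(v)$ satisfies

$$\frac{d\Phi}{dt}=\int\big(G*(qr)-f\big)\,\partial_tv=\int\partial_tf\,\partial_tv\ \ge\ \frac{\|\partial_tv\|_2^2}{\operatorname{Lip}g}.\tag{9}$$

*Analysis of saturating synapses.* We now prove Theorem 2. A reset can lower $\Phi$ by only $O(w)$. We will show that, unless the network is nearly Bayesian, a reset triggers a much larger expected rise. Since $\Phi$ is bounded, this can happen only rarely.

Fix $\delta\le\frac1{10}$ so that $\alpha=8\delta$ works in Lemma 1 for $\varepsilon/2$.

We first locate the coexistence value. For $\lambda>0$, let $E_\lambda(v)=\lambda e^v-h(v)$. This function is upper semicontinuous and equals $-\infty$ for $v>b$, so it has maximizers. By convexity of the exponential, a maximizer $v$ also maximizes $v'\mapsto\lambda e^vv'-h(v')$. Thus $v=g(\lambda e^v)$.

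Comparing $E_\lambda$ at two values of $\lambda$ shows that maximizers are nondecreasing in $\lambda$. Let $\lambda_c$ be the supremum of those $\lambda$ with a maximizer at most $b/2$. It is positive, since $v\le g(\lambda e^b)$. All maximizers are at most $b/2$ for $\lambda<\lambda_c$, and all exceed $b/2$ for $\lambda>\lambda_c$.

Put $\lambda_\pm=\lambda_ce^{\pm\delta}$, and let $v_+$ be the smallest maximizer for $\lambda_+$. Choose $x_1$ with $g_0(x_1)=\frac34$. Then

$$\lambda_c\le(1+b)x_1e^{-3b/4},\qquad\lambda_+e^{v_+}\ge\frac b{8\operatorname{Lip}g_0}.$$

For the first bound, a maximizer $v\le b/2$ has $\lambda e^v<x_1$, so $\lambda e^{3b/4}-bx_1\le E_\lambda(3b/4)\le x_1$. For the second, use $E_{\lambda_+}(v_+)>0$ and $h(v)\ge v^2/(2\operatorname{Lip}g)$. For all large $b$, therefore,

$$\lambda_ce^{b/2+2}\le\delta,\qquad\sigma\sqrt{2\delta}\,\lambda_+e^{v_+-3}>1.\tag{10}$$

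Fix such a $b$, with $b>6$, and put $F=e^b\max(\varphi(0),\lambda_+)$. We always have $1\le q\le e^b$ and $r\le\varphi*P\le\varphi(0)$, so $G*(qr)\le F$.

The next lemma constructs a droplet of each phase. In it, lengths are measured in units of $w$, so the droplets do not depend on $w$.

**Lemma 2.** *There are an interval $S=[-K_0,K_0]$, points $x_\pm\in S$ and functions $f_\pm$ as follows. Outside $S$, $f_+=0$ and $f_-=F$. On $S$, $f_\pm$ equals $\psi_\pm=\lambda_\pm G*\exp(G*g(f_\pm))$. Finally,*

$$g(f_+(x_+))>v_+-1,\qquad g(f_-(x_-))<b/2+1.$$

*Proof.* Take $(\lambda,v_e)=(\lambda_+,0)$ or $(\lambda_-,g(F))$. Maximize

$$\mathcal E(v)=\int\big[\lambda e^{G*v}-h(v)-E_\lambda(v_e)\big]$$

over measurable $v$ with $0\le v\le g(F)$ on $S$ and $v=v_e$ elsewhere. The exponential term is weak-star continuous and the $h$ term is upper semicontinuous, so a maximizer exists. The convexity argument used above gives $v=g(\psi)$ almost everywhere on $S$, where $\psi=\lambda G*e^{G*v}\in[\lambda,F]$. This defines $f_\pm$.

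Jensen's inequality gives $\mathcal E(v)\le\int_S[E_\lambda(v)-E_\lambda(v_e)]$. On the other hand, setting $v$ equal on $S$ to a maximizer of $E_\lambda$ achieves $2K_0[\max E_\lambda-E_\lambda(v_e)]-O(1)$. So the mean of $E_\lambda(v)$ over $S$ tends to $\max E_\lambda$ as $K_0\to\infty$. But $E_{\lambda_+}$ is bounded away from its maximum on $[0,v_+-1]$, and so is $E_{\lambda_-}$ on $[b/2+1,\infty)$. The required points therefore exist for large $K_0$. ∎

In these units, $\log\psi_\pm$ is Lipschitz with constant $\Lambda=b\|\varphi_{1/2}'\|_1$. Define the speed $s=(1-e^{-\delta/2})/\Lambda$. Choose $t_0$ with

$$e^{\delta/2}(1-e^{-t_0})\ge1,\qquad e^{-t_0}F\le(1-e^{-\delta/2})\lambda_-,$$

and set $K=K_0+st_0$. A reset in favorable surroundings then launches a front.

**Lemma 3.** *Fix $d,\tau>0$, and let $w$ be sufficiently small. Suppose that $0\le f\le F$ is reset at $u_0$ at time $0$ and then follows Equation 8 until time $\tau$. Put $u_\pm(t)=u_0+w(x_\pm+st)$.*

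*(a) If the reset is to $F$ and $r\ge\lambda_ce^{3\delta}$ within distance $d$ of $u_0$ throughout, then $v_t(u_+(t))>v_+-1$ for $t\le\tau$.*

*(b) If the reset is to $0$ and $r\le\lambda_ce^{-3\delta}$ within distance $d$ of $u_0$ throughout, then $v_t(u_-(t))<b/2+1$ for $t\le\tau$.*

*Proof.* Use the coordinate $x=(u-u_0)/w$, and regard $r_t$ as given. The solution is the fixed point of

$$\mathcal Vk(t)=e^{-t}f(0)+\int_0^te^{-(t-t')}\,G*\big(r_{t'}\,e^{G*g(k(t'))}\big)\,dt'.$$

This map preserves order, and its Picard iterates converge uniformly from any bounded nonnegative $k$. Hence $k\le\mathcal Vk$ implies $k\le f$, and likewise with both inequalities reversed. We test $k(t,x)=f_\pm(x-st)$.

In case (a), let $\bar q$ be any function with values in $[1,e^b]$. The Gaussian tails of $G$ give $G*(r\bar q)\ge e^\delta\lambda_+G*\bar q$ on $|x|\le K_0+s\tau$ when $w$ is small. Also $\psi_+(x-st')\ge e^{-\Lambda s(t-t')}\psi_+(x-st)$, and $1+\Lambda s\le e^{\delta/2}$. For $x\in S+st$, it follows that

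$$\mathcal Vk(t,x)\ge e^{-t}f(0,x)+e^{\delta/2}(1-e^{-t})\,\psi_+(x-st)\ge\psi_+(x-st).$$

The last step uses $f(0,x)=F\ge\psi_+$ when $t\le t_0$, and the choice of $t_0$ otherwise. Outside $S+st$, we have $k=0\le\mathcal Vk$.

In case (b), the same argument with $1-\Lambda s=e^{-\delta/2}$ gives, for $x\in S+st$,

$$\mathcal Vk(t,x)\le e^{-t}f(0,x)+e^{-\delta/2}\psi_-(x-st)\le\psi_-(x-st).$$

Here $f(0,x)=0$ when $t\le t_0$, and otherwise we use $\psi_-\ge\lambda_-$. Outside $S+st$, we have $\mathcal Vk\le F=k$. Evaluating at $x_\pm+st$ proves both claims. ∎

Choose $L$ so large that for $|u|>L$, every context and every $w\le1$,

$$r<\lambda_c,\qquad G*(qr)\le e^{-|u|},\qquad g(e^{-|u|})<b/2.$$

This is possible because $r\le\varphi*P$ has uniform Gaussian tails. Let $\mathcal S$ be the set of $f$ with $0\le f\le F$ and $f(u)\le e^{-|u|}$ for $|u|>L+Kw$. It is invariant under Equation 8 and under resets.

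The bounds $Z\ge1$, $q\le e^b$ and $h(g(f))\le bf$ give a constant $C_1$, independent of $p$, $w$ and $\tau$, with the following properties on $\mathcal S$:

- $|\Phi|\le C_1$.
- A reset changes $\Phi$ by at most $C_1w$, and changes $v$ by at most $C_1\sqrt w$ in $L^2$.
- $r$ is $C_1$-Lipschitz in $u$, and the map $v\mapsto r$ is $C_1$-Lipschitz from $L^2$ to $L^\infty$.

The synapses that are in the wrong phase occupy the sets

$$B_+=\{r\ge\lambda_ce^{4\delta},\ v\le v_+-2\},\qquad B_-=\{r\le\lambda_ce^{-4\delta},\ v\ge b/2+2\}.$$

Both lie in $[-L-Kw,L+Kw]$. Call $f$ *balanced* if both have measure at most

$$\zeta=\min\Big(\frac{\sigma\sqrt{2\delta}}{2b},\ \frac{\delta}{2\lambda_ce^b}\Big).$$

**Lemma 4.** *For small $w$, every balanced $f\in\mathcal S$ is $\varepsilon/2$-Bayesian.*

*Proof.* We verify Equation 7 for $\tilde q=\lambda_cq$.

Suppose that $r>\lambda_ce^{5\delta}$ at some point. As $r$ is a Gaussian mixture, $\log r+u^2/2\sigma^2$ is convex. So $r\ge\lambda_ce^{4\delta}$ on an adjacent interval $Y$ of length $\sigma\sqrt{2\delta}$. On $Y\setminus B_+$ we have $v>v_+-2$. The mean of $G*v$ over $Y$ is therefore at least $v_+-2-b(\zeta+O(w))/|Y|\ge v_+-3$. Jensen's inequality and Equation 10 give $\int_Yqr>1$, which is impossible. Hence $r\le\lambda_ce^{5\delta}$ everywhere, and

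$$\int P\log\frac P{\varphi*\tilde q}\le\log\int\frac{P^2}{\lambda_cZ}=\log\int\frac r{\lambda_c}\,dp\le5\delta.$$

Next let $\Omega=\{r\le\lambda_ce^{-5\delta}\}$. The integral of $\tilde q$ outside $\Omega$ is at most $e^{5\delta}\int qr=e^{5\delta}$. On $\Omega$ we use

$$q\le G*e^v\le e^{b/2+2}+e^b\,G*\mathbf 1_{\{v\ge b/2+2\}}.$$

The set $\{v\ge b/2+2\}\setminus B_-$ is bounded, and it lies a fixed distance from $\Omega$ because $r$ is Lipschitz. So the last convolution has integral at most $\zeta+o(1)$ over $\Omega$. Equation 10 now gives $\int(\tilde q-\delta)_+\le e^{5\delta}+\delta\le1+8\delta$. ∎

A *cycle* is a random reset followed by Equation 8 for time $\tau$. Let $Q=\int_0^\tau\|\partial_tv\|_2^2\,dt$, and put $t_1=1+(K+K_0)/s$.

**Lemma 5.** *Fix $\tau>t_1$, and let $w$ be sufficiently small. If the state $f\in\mathcal S$ before the reset is not balanced, then*

$$\mathbb E\,Q\ge\frac{s\zeta}{8L}\,w\log\frac\tau{t_1}.$$

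*Proof.* Suppose that $|B_+|>\zeta$ and that the reset is to $F$. Here $B_+$ refers to the state before the reset. We claim that, for every center $u_0$,

$$Q\ge ws\int_{t_1}^\tau\mathbf 1_{B_+}(u_+(t))\,\frac{dt}t.\tag{11}$$

This is immediate if the path $u_+$ misses $B_+$, or if $Q>ws\log\tau$. Otherwise $u_0$ lies within $O(w\tau)$ of $B_+$, and $v$ stays within $C_1\sqrt w+\sqrt{\tau Q}=o(1)$ in $L^2$ of its value before the reset. The Lipschitz bounds on $r$ then give the hypothesis of Lemma 3(a), with $d$ independent of $w$, $f$ and $p$.

For $t\ge t_1$, the point $u_+(t)$ lies outside the reset patch. If it belongs to $B_+$, then $v$ there rises by at least $1$ during $[0,t]$. By the Cauchy–Schwarz inequality, the time integral of $(\partial_tv)^2$ at that point is at least $1/t$. Integrating over these points, with $du=ws\,dt$, proves Equation 11.

For each $t\le\tau$, the probability that $u_+(t)\in B_+$ is at least $(\zeta-O(w\tau))/2L\ge\zeta/4L$. The reset has the required value with probability $\frac12$, and the bound follows. If $|B_-|>\zeta$, use resets to $0$ and Lemma 3(b) in the same way. ∎

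*Proof of Theorem 2.* Run $N\ge1/(2w)$ cycles from any state in $\mathcal S$. Equation 9 gives

$$\frac1N\sum_{\text{cycles}}Q\le\operatorname{Lip}g\,\Big(\frac{2C_1}N+C_1w\Big)\le C_2w,\tag{12}$$

where $C_2$ does not depend on $\tau$. By Lemma 5, the expected fraction of cycles that begin unbalanced is at most $8LC_2/(s\zeta\log(\tau/t_1))$. Choose $\tau_0$ to make this at most $\varepsilon/4$.

Equation 12 also shows that all but a fraction $\varepsilon/4$ of cycles have $Q\le4C_2w/\varepsilon$. During such a cycle, $v$ moves by $O(\sqrt{\tau w})$ in $L^2$. For the allowed probes, the report law is uniformly continuous in $v\in L^2$, since $1\le q\le e^b$. By Lemma 4, for small $w$ the probe errors are at most $3\varepsilon/4$ throughout all but an expected fraction $\varepsilon/2$ of cycles.

It remains to return to individual trials. Let $\tilde f_n$ be the trace obtained by replacing each $G(\cdot-\hat z_k)$ by its conditional mean, given the past and the $k$th target. Then $\tilde f_n\in\mathcal S$, whatever the earlier targets were. Orthogonality of martingale increments gives $\mathbb E\|f_n-\tilde f_n\|_2^2\le\eta\|G\|_2^2$, and resets only reduce this error.

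The drift in Equation 8 is Lipschitz in $L^2$, and the martingale increments have norm at most $2\eta\|G\|_2$. Fix $w$ and let $\eta\to0$. By the Doob and Gronwall inequalities, over $2/w$ cycles the process approaches, uniformly in probability, the averaged flow started from $\tilde f$ with the same resets. The estimate is uniform in $p$ and in the earlier targets.

Finally, cut the block into stretches of between $1/(2w)$ and $2/w$ cycles, discarding at most two incomplete cycles. For small $w$ and $\eta$, the discarded trials and the failures of the approximation each contribute an expected fraction at most $\varepsilon/4$. ∎

*Analysis of logarithmic and linear synapses.* The logarithmic case follows from an entropy estimate.

*Proof of Theorem 3.* Here $0\le f_k\le G(0)$ and $\int f_k\le1$. For $\theta>0$, put $f^*=p*\varphi_\theta$, $q^*=\exp(G*\log f^*)$ and $Z^*=\varphi*q^*$. The ratio $\xi=(\gamma+G(\cdot-\hat z_k))/(\gamma+f_k)$ lies in $[0,\Gamma]$. Using $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$,

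$$\log\frac{\gamma+f_{k+1}}{\gamma+f_k}=\log\big(1+\eta(\xi-1)\big)\ge\eta(1-\eta\Gamma)\,\xi-\eta(1+\eta).$$

Jensen's inequality gives $\int f^*\xi\ge q^*(\hat z_k)/q_k(\hat z_k)$. Given the past and $y_k$, the right side has mean $Z^*(y_k)/Z_k(y_k)$. Integrate the last display against $f^*$ and sum over the block. The left side telescopes to at most $\log\Gamma$, so

$$\frac1n\sum_k\mathbb E\log\frac{Z^*(y_k)}{Z_k(y_k)}\le\log\frac{1+\eta+(\log\Gamma)/(\eta n)}{1-\eta\Gamma}\le3\eta\Gamma+\frac{\log\Gamma}{\eta n}.$$

Since $\log f^*+u^2/2\theta$ is convex, $q^*\ge e^{-w^2/4\theta}f^*$. Convexity of relative entropy then gives

$$\int P\log\frac P{Z^*}\le\frac{w^2}{4\theta}+\mathrm{KL}(\varphi_{\sigma^2}\,\|\,\varphi_{\sigma^2+\theta})\le\frac{w^2}{4\theta}+\frac{\theta^2}{4\sigma^4}.$$

Taking $\theta^3=w^2\sigma^4/2$ proves Equation 6.

Finally, $q_k\le\gamma+G*f_k$. This gives the first condition of Equation 7. It also bounds each integral in Equation 6 below by $-2\log(1+\sqrt\gamma\int\sqrt P)$. Markov's inequality and Lemma 1 give the last assertion. ∎

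*Proof of Theorem 4.* For linear $g$, Equation 8 is the $L^2$ gradient flow of $\Phi/\beta$. At an equilibrium, $\log q=\beta\varphi_{w^2}*\rho$, where $\rho=qr$. Let $\pi_y$ be the report law at the training gain. Linear stability requires

$$\beta\int P(y)\operatorname{Var}_{\pi_y}(G*k)\,dy\le\int k^2\qquad\text{for all }k\in L^2.\tag{13}$$

Suppose that a sequence of stable equilibria is $\varepsilon_j$-Bayesian with $\varepsilon_j\to0$. Then $\rho\to p$ weakly. Below, $C$ denotes constants independent of $j$. For $|y|\le1$, $\pi_y$ gives mass at least $1/C$ to each of $Y=[\frac12,\frac32]$ and $-Y$.

First take $k(u)=\operatorname{sign}(u)$ for $|u|\le3(1+w)$, and zero elsewhere. Then $G*k$ is odd and at least $1/(C(1+w))$ on $Y$. Equation 13 gives $\beta\le C(1+w)^3$. Now $|(\log q)''|\le\beta/w^3$. If this stayed bounded along a subsequence, the $\pi_y$ would have bounded densities and could not approach atoms. Hence $w\to0$ and $\beta\le C$.

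Next put $Y'=[\frac14,2]$, $k=G*(\rho\mathbf 1_{Y'})$, $\psi=G*k$ and $m=\int k^2=\int_{Y'}\psi\rho$. The Cauchy–Schwarz inequality gives $m\ge1/C$. On $Y'$ we have $\pi_y\le e^{C(1+|y|)}q/\int_{Y'}q$ for every $y$, and $\pi_y\ge q/(C\int_{Y'}q)$ for $|y|\le1$. Averaging the first bound over $y$ shows that $\pi_y\ge\rho/C$ on $Y'$ for $|y|\le1$.

Since $\psi\to0$ uniformly on $-Y$, we obtain $\operatorname{Var}_{\pi_y}\psi\ge m^2/C$ for these $y$. Equation 13 gives $\beta m\le C$. On $Y$ we have $\log q=\beta\psi+o(1)$. By Markov's inequality, $q$ is bounded on a set of $\rho$-mass at least $\frac14$. The density $\rho\le\varphi(0)q$ is bounded there too, which contradicts $\rho\to p$. ∎

These results have definite limits. Theorems 2–4 concern the limiting process, and we give no rate for the convergence in Theorem 1. The calibration of the input in Equation 2 is assumed, so the network learns the prior but not the likelihood. The constants in Theorem 2 are large, and the theorem does not explain the speed of human adaptation or the behavior of broadly tuned networks. Its proof uses resets to start fronts. We do not know whether trial-to-trial noise alone would do the same.

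We close with the relation to earlier work. Wu and Amari (2005) and Verstynen and Sabes (2011b) assume that accumulated learning has little effect on later training, whereas here that effect is retained. Bernacchia (2007) analyzed such feedback in a binary network and found continuous and discrete attractors. Eissa and Kilpatrick (2023) and Schönsberg et al. (2025) obtained experience-dependent biases from plastic recurrent networks. Posterior sampling by noisy recurrent circuits with prescribed weights appears in Dong et al. (2022) and Zhang et al. (2023). The proof of Theorem 1 follows the method of Katzenberger (1991).

Logarithmic Hebbian weights go back to Lansner and Ekeberg (1989), and Nessler et al. (2013) related them to expectation maximization in winner-take-all circuits. The process in Theorem 3 is a sampled, online form of the smoothed algorithm of Eggermont and LaRiccia (1995), and its entropy argument resembles those for predictive recursion (Tokdar et al., 2009). The function $r$ is, up to a constant, the mixture gradient of Lindsay (1983). Comparison arguments for bistable fronts are classical (Fife and McLeod, 1977). The earlier statistical guarantees that we know of depend on an update designed to match Bayes' rule. To our knowledge, Theorem 2 is the first to obtain the correct prior, for every target distribution on an interval, from Hebbian synapses with an arbitrary saturating response.
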